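\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\po}{\mathsf{po}}
\newcommand{\rf}{\mathsf{wr}}
\newcommand{\ww}{\mathsf{ww}}
\newcommand{\rw}{\mathsf{rw}}
\newcommand{\ar}{\mathsf{ar}}
\newcommand{\src}{\mathrm{src}}
\newcommand{\Vis}{\mathrm{Vis}}
\newcommand{\Rob}{\mathrm{Rob}}
\newcommand{\Safe}{\mathrm{Safe}}
\newcommand{\SB}{\mathrm{SB}}

\begin{document}
\title{Partition Tolerance and the Complexity of Robustness Between Weak Transactional Consistency Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Partition Tolerance and the Complexity of Robustness}
\institute{}
\maketitle

\begin{abstract}
A program is robust against a consistency model $W$ relative to a model $S$ if each of its traces under $W$ is also possible under $S$. For a few pairs of weak models, this property is known to reduce to reachability under serializability. We study how far such reductions extend. We consider programs given as finitely many explicit finite automata, and the infinite family of models whose visibility relation is a regular expression over dependencies, includes program order, and uses arbitration at most once along a path.

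Our main result is a dichotomy for all pairs in this family such that $W$ guarantees monotonic reads and admits a trace that $S$ forbids. If both models let two processes run arbitrarily long store-buffering tests without seeing each other, then robustness is hyper-Ackermann-hard, and hence not primitive recursive. Otherwise it is PSPACE-complete. The same test gives a dichotomy for safety verification under regular models with monotonic reads, with no limit on the use of arbitration. A separate PSPACE bound covers levels such as read committed and read atomic, which lack monotonic reads. Of the 22 nontrivial ordered pairs among seven standard models, 21 turn out to be PSPACE-complete. The exception is causal consistency relative to parallel snapshot isolation.
\end{abstract}

\section{Introduction}

Databases offer transactions under a range of consistency models. These go from serializability (SER), through snapshot isolation (SI), prefix consistency (PC), parallel snapshot isolation (PSI) and causal consistency (CC), down to read atomic (RA) and read committed (RC). Weaker models need less coordination, so developers would like to use the weakest one under which their program still works. They can try to verify its \emph{safety} directly under the weak model. Alternatively, they can check \emph{robustness}: replacing the model $S$ for which the program was written by a model $W$ creates no new traces.

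Beillahi, Bouajjani and Enea~\cite{BBE21} studied robustness when both models are weak. They treated the three pairs formed from CC, PC and SI, and reduced each in polynomial time to reachability under SER. Their reductions rely on a feature of PC: it can be simulated under SER by separating the reads of each transaction from its writes. This leaves open which other pairs admit a reduction to SER, and what property of the models is responsible. The recent general PSPACE theorem of Conrado et al.~\cite{CSAP26} does not settle this, since its strong model is always sequential consistency.

We address the question for an infinite family of models. A model is a regular set of dependency paths, containing program order, along which a write must become visible. It is \emph{linear} if each path uses the arbitration order at most once. The seven models above are linear. We call a model \emph{partition tolerant} if two processes may each write their own variable any number of times, and then each read the initial value of the other's variable. For finite-state programs we prove the following.

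\begin{itemize}
\item Let $W$ and $S$ be linear, let $W$ have monotonic reads, and let $W$ admit a trace that $S$ forbids. If both models are partition tolerant, then robustness is hyper-Ackermann-hard. Otherwise it is PSPACE-complete. Thus a polynomial-time reduction to SER exists exactly when one of the two models is not partition tolerant.
\item For every model with monotonic reads, linear or not, safety is hyper-Ackermann-hard if the model is partition tolerant, and PSPACE-complete otherwise.
\item For models that do not mention arbitration, both problems have a dichotomy without the assumption of monotonic reads. Nontrivial robustness against $W$, and safety under $W$, are PSPACE-complete if read-from edges occur in $W$ only at the ends of paths. Otherwise they are hyper-Ackermann-hard.
\end{itemize}

The upper bounds do not come from simulating all traces under SER. Models on the PSPACE side can have traces of unbounded treewidth. We show instead that a program with a violation has one in which, at each moment, only polynomially many past writes remain to be read. For the first dichotomy, the lower bound comes from one family of programs that simulates lossy channels and has the \emph{same} traces under all partition-tolerant models with monotonic reads.

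Throughout, the models are fixed and the input is a finite list of explicit automata. Remark~\ref{rem:code} treats programs given as code. On the hard side we prove lower bounds only, and make no claim of decidability.

\section{Overview}\label{sec:overview}

\begin{figure}[t]
\centering
\begin{tabular}{l@{\quad}|@{\quad}l}
\multicolumn{2}{c}{(a) The trace $\SB_j$}\\[2pt]
$[x:=1]$, repeated $j$ times & $[y:=1]$, repeated $j$ times\\
$[r:=y]$ \quad // returns $0$ & $[r:=x]$ \quad // returns $0$\\
\multicolumn{2}{c}{}\\
\multicolumn{2}{c}{(b) The ring program}\\[2pt]
process $p$ runs a channel machine: & process $q$ repeats:\\
\quad to send, it writes $x$ & \quad read a message from $x$\\
\quad to receive, it reads $y$ & \quad write that message to $y$
\end{tabular}
\caption{The test for partition tolerance and the program used in the lower bound.}
\label{fig:examples}
\end{figure}

\noindent\textbf{The test.}
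Figure~\ref{fig:examples}(a) shows store buffering with $j$ writes on each side. CC and PSI admit it for every $j$, since the processes neither communicate nor write a common variable. PC forbids it already for $j=1$. In general the whole family is needed. For example, strengthen CC so that a write is visible to everyone once it has been overwritten five times. This model admits $\SB_5$ and forbids $\SB_{12}$.

\smallskip\noindent\textbf{Models that fail the test.}
If a model forbids some $\SB_j$, then a process that lags far behind must catch up after boundedly many writes of its own. It may still lag while it only reads, and by different amounts on different variables.

For example, strengthen CC so that a process catches up after it overwrites a non-initial write. Let two processes write versions $x_1,x_2,\dots$ and $y_1,y_2,\dots$. Let a third read the pairs $(x_i,y_i)$ and a fourth the pairs $(x_i,y_{i+d})$. This trace is consistent. Merging $x_i$, $y_i$ and their common reader into one vertex $i$ leaves connections from $i$ to $i+1$ and to $i+d$. A long trace of this form therefore has a $d\times d$ grid minor.

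However, nobody reads from a read-only transaction, so loops of such transactions can be removed from a run. We remove them while keeping the cycle that proves a violation. What remains can be guessed in polynomial space.

\smallskip\noindent\textbf{Models that pass the test.}
With monotonic reads, the successive versions of a variable behave as a lossy FIFO channel. The program in Figure~\ref{fig:examples}(b) joins two such channels in a ring. We schedule it by running each process for as long as possible. In this schedule, no read-from edge lies between a missed write and the transaction that misses it. Any visibility path between them would therefore also rule out some $\SB_j$. So the ring has the same traces under all partition-tolerant models with monotonic reads. If it launches an anomaly when the channel machine accepts, then it is robust exactly when the machine does not accept.

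\smallskip\noindent\textbf{Levels without monotonic reads.}
RC and RA pass the test, but the versions that one transaction reads put no constraint on later transactions. We can therefore let each transaction read the latest suitable versions. These choices turn out to use only polynomially many past writes at any moment.

\section{Consistency Models}\label{sec:models}

\noindent\textbf{Syntax.}
A program $P$ has $m\ge1$ shared variables, a finite set of values containing $0$, and $k\ge1$ processes. A process is a finite automaton with an initial state. Its transitions are labelled by pairs $(\rho,\omega)$ of partial maps from variables to values. Such a transition is a transaction that reads $\rho(x)$ from each $x\in\mathrm{dom}\,\rho$ and then writes $\omega(x)$ to each $x\in\mathrm{dom}\,\omega$. This is the read--test--write form of~\cite{BBE21}, with registers folded into the control state. In particular, a transaction reads at most one version of each variable. We write $n$ for the size of $P$.

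\smallskip\noindent\textbf{Semantics.}
An \emph{execution} of $P$ is a finite sequence of transactions $t_0<t_1<\dots<t_\ell$ with a map $\src$. The initial transaction $t_0$ belongs to no process, reads nothing, and writes $0$ to every variable. The others are occurrences of transitions, and those of each process form a path from its initial state. If $t$ reads $x$, then $\src(t,x)$ is an earlier transaction that writes to $x$ the value read by $t$. We use five relations:
\begin{itemize}
\item $(t,t')\in\po$ if $t<t'$ and they belong to the same process;
\item $(t,t')\in\rf$ if $t=\src(t',x)$ for some $x$;
\item $(t,t')\in\ww$ if $t<t'$ and they write a common variable;
\item $(t,t')\in\ar$ if $t\le t'$, so that arbitration is reflexive;
\item $(t,t')\in\rw$ if $t\ne t'$, $t$ reads some $x$ that $t'$ writes, and $\src(t,x)<t'$.
\end{itemize}
We view these as labelled edges, and put $\Delta=\{\po,\rf,\ww\}$. The \emph{trace} of an execution keeps its transactions, $\src$, $\po$ and $\ww$, and forgets the rest of the order. It determines $\rf$ and $\rw$. The executions with a given trace are the orderings that begin with $t_0$ and extend $\po\cup\rf\cup\ww$.

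\begin{definition}
A \emph{model} is a regular language $M\subseteq\{\po,\rf,\ww,\ar\}^+$ that contains the word $\po$. A transaction $t'$ is \emph{visible} to $t$ if some path from $t'$ to $t$ has its label in $M$. An execution is \emph{$M$-consistent} if it has no pair $(t,t')\in\rw$ with $t'$ visible to $t$. A trace is $M$-consistent if some execution with that trace is.
\end{definition}

The standard models are as follows.
\[
\begin{array}{l@{\qquad}l}
\mathrm{RC}=\po & \mathrm{PC}=\po+\ar\,(\po+\rf)\\
\mathrm{RA}=\po+\rf & \mathrm{SI}=\po+\ar\,(\po+\rf+\ww)\\
\mathrm{CC}=(\po+\rf)^+ & \mathrm{SER}=\po+\ar\\
\mathrm{PSI}=(\po+\rf+\ww)^+ &
\end{array}
\]
Here RC is read committed with the read-your-writes guarantee. The other six agree with the axiomatic definitions of~\cite{BBE21,CBG15}, with program order included in visibility. Those definitions ask for a visibility relation that contains certain dependencies, satisfies certain closure axioms, and lets every read return the last visible write. One may always take the least relation with the first two properties, and that is the relation listed above.

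We will use two immediate facts.
\begin{description}
\item[(F1)] Deleting non-initial transactions from which no remaining transaction reads leaves the five relations unchanged on the rest. It therefore preserves $M$-consistency.
\item[(F2)] A path from $t'$ to $t$ without $\rw$ edges stays between $t'$ and $t$ in the order of the execution.
\end{description}

\subsection{Robustness}

\begin{definition}
The problem $\Rob(W,S)$ asks whether every $W$-consistent trace of a given program is $S$-consistent. A \emph{violation} is a $W$-consistent execution whose trace is not $S$-consistent. The pair $(W,S)$ is \emph{nontrivial} if some program has a violation.

The problem $\Safe(M)$ takes a program and a set of target states of one process. It asks whether no $M$-consistent execution brings that process to a target state.
\end{definition}

When $S$ is stronger than $W$, this is the robustness of~\cite{BBE21}. We also allow incomparable models.

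\begin{definition}
A model $M$
\begin{itemize}
\item is \emph{linear} if each of its words contains $\ar$ at most once;
\item is \emph{$\ar$-free} if none of its words contains $\ar$;
\item is \emph{oblivious} if $\rf$ occurs in its words only as the last letter;
\item has \emph{monotonic reads} if, in every $M$-consistent execution, $\src(t,x)\le\src(t',x)$ whenever $(t,t')\in\po$ and both read $x$;
\item is \emph{partition tolerant} if the trace $\SB_j$ of Figure~\ref{fig:examples}(a) is $M$-consistent for every $j\ge1$.
\end{itemize}
\end{definition}

Monotonic reads is a basic session guarantee~\cite{Terry94}. It holds whenever $\rf\,\po\in M$, and in every model at least as strong as CC.

\subsection{The Classification}

We write HAck for the hyper-Ackermannian complexity class $\mathbf{F}_{\omega^\omega}$~\cite{Schmitz16}. A HAck-hard problem is not primitive recursive.

\begin{theorem}\label{thm:rob}
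Let $(W,S)$ be a nontrivial pair of linear models.
\begin{enumerate}
\item[(a)] If $W$ or $S$ is not partition tolerant, or if $W$ is oblivious, then $\Rob(W,S)$ is PSPACE-complete.
\item[(b)] If both models are partition tolerant and $W$ has monotonic reads, then $\Rob(W,S)$ is HAck-hard.
\item[(c)] If both models are $\ar$-free and $W$ is not oblivious, then $\Rob(W,S)$ is HAck-hard.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:safe}
Let $M$ be a model, not necessarily linear.
\begin{enumerate}
\item[(a)] If $M$ is not partition tolerant, or is oblivious, then $\Safe(M)$ is PSPACE-complete.
\item[(b)] If $M$ is partition tolerant and has monotonic reads, then $\Safe(M)$ is HAck-hard.
\item[(c)] If $M$ is $\ar$-free and not oblivious, then $\Safe(M)$ is HAck-hard.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:rob} covers every nontrivial linear pair in which $W$ has monotonic reads, $W$ is oblivious, or both models are $\ar$-free. Outside these three classes, it leaves open the pairs in which both models are partition tolerant.

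The proofs use a syntactic form of partition tolerance. A \emph{barrier} is a word over $\{\po,\ww,\ar\}$ that contains $\ar$ and does not end in $\ww$. For example, PC and SI contain the barrier $\ar\,\po$. A barrier forces visibility even between processes that do not communicate.

\begin{lemma}\label{lem:match}
Let $w$ be a barrier of length $c$. Let $a_1<\dots<a_c$ be transactions of one process that write a common variable. Let $b_1<\dots<b_c<t$ be transactions of one process, where the $b_i$ write a common variable. If $a_c<b_1$, then some path from $a_1$ to $t$ has label $w$.
\end{lemma}

\begin{lemma}\label{lem:barrier}
A model is partition tolerant iff it contains no barrier.
\end{lemma}

Barriers form a fixed regular language. Partition tolerance can therefore be decided in linear time from an automaton for the model.

\section{Robustness When a Model Is Not Partition Tolerant}\label{sec:barrier}

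\begin{theorem}\label{thm:barrier}
If $W$ and $S$ are linear and one of them contains a barrier, then $\Rob(W,S)$ is in PSPACE. If $M$ is any model containing a barrier, then $\Safe(M)$ is in PSPACE.
\end{theorem}

The first step removes the quantification over arbitration orders from the definition of a consistent trace. This is the only use of linearity.

\begin{lemma}\label{lem:cycles}
For every linear model $M$ there is a regular language $K_M\subseteq(\Delta\cup\{\rw\})^+$ such that a trace is $M$-consistent iff it has no closed walk labelled in $K_M$. If a trace with $k$ processes has such a walk, then it has one with at most $k$ edges labelled $\rw$.
\end{lemma}

Fix an automaton for $K_S$ with $N$ states and no silent transitions. In a trace that is not $S$-consistent, consider the closed walks labelled in $K_S$ with at most $k$ edges labelled $\rw$. A \emph{witness} is a shortest such walk, together with an accepting run on its label. Its $\rw$ edges divide it into at most $k+1$ \emph{segments}. Each segment is strictly increasing in the order of the execution.

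A \emph{read-only block} is a maximal sequence of consecutive transactions of one process that write nothing. A witness may be long, but it uses little of any one block.

\begin{lemma}\label{lem:witness}
A witness visits each transaction at most $N$ times. It visits at most $(k+1)(N+1)$ transactions of each read-only block.
\end{lemma}

\begin{lemma}\label{lem:short}
If $S$ is linear, then in a shortest violation every read-only block has length at most $n((k+1)(N+1)+1)$. In a shortest $M$-consistent execution that reaches a target, every read-only block has length at most $n$.
\end{lemma}

A \emph{version} is a pair $(s,x)$ such that $s$ writes $x$. It is \emph{live at cut $i$} if $s\le t_i$ and $s=\src(t,x)$ for some $t>t_i$. The \emph{width} of an execution is the largest number of versions live at one cut.

\begin{lemma}\label{lem:width}
Let $M$ contain a barrier of length $c$. An $M$-consistent execution whose read-only blocks have length at most $L$ has width at most $kmc+km^2c(L+1)$.
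\end{lemma}

Finally, executions of small width can be searched in small space.

\begin{lemma}\label{lem:scan}
Fix regular languages $K$ and $K'$ of nonempty words over the five relations. Given $P$ and a number $b$ in unary, one can decide in polynomial space whether $P$ has an execution of width at most $b$ with no closed walk labelled in $K$ and some closed walk labelled in $K'$. The same holds when the condition on $K'$ is replaced by reaching a target.
\end{lemma}

\noindent\textsc{Proof} of Theorem~\ref{thm:barrier}.
Suppose that $P$ is not robust, and let $E$ be a shortest violation. We claim that some execution with the trace of $E$ has polynomial width. If $W$ contains a barrier, Lemmas~\ref{lem:short} and~\ref{lem:width} show that $E$ itself does.

Suppose that $S$ contains a barrier. Remove the last transaction $t$ of $E$. The result is $W$-consistent by (F1), so its trace is $S$-consistent by minimality. Reorder it into an $S$-consistent execution $E'$. The blocks of $E'$ are no longer than those of $E$, so $E'$ has polynomial width by the same two lemmas. Appending $t$ to $E'$ restores the trace of $E$ and increases the width by at most $m$. This proves the claim.

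By Lemma~\ref{lem:cycles}, it now suffices to apply Lemma~\ref{lem:scan} with $K=K_W$ and $K'=K_S$.

For safety, a shortest consistent execution that reaches the target has polynomial width by Lemmas~\ref{lem:short} and~\ref{lem:width}. An execution is $M$-consistent iff it has no closed walk labelled in $M\cdot\rw$. Apply Lemma~\ref{lem:scan} with $K=M\cdot\rw$. \qed

\begin{remark}\label{rem:code}
Suppose that programs are given as code with registers over a finite domain. Expanding them into automata turns the PSPACE bounds of this paper into EXPSPACE bounds, so the separation from the hard cases persists.

If one of the models has a barrier in $\{\po,\ww\}^*\,\ar\,\po^*$, as PC, SI and SER do, the bound stays PSPACE. In that case the $b_i$ of Lemma~\ref{lem:match} need not write. The proof of Lemma~\ref{lem:width} then gives width $O(kmc)$ with no assumption on blocks. The algorithm of Lemma~\ref{lem:scan} stores only one local state per process, and can generate transitions from the code.
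\end{remark}

\section{Robustness Against Oblivious Models}\label{sec:oblivious}

\begin{theorem}\label{thm:oblivious}
If $W$ and $S$ are linear and $W$ is oblivious, then $\Rob(W,S)$ is in PSPACE. If $M$ is any oblivious model, then $\Safe(M)$ is in PSPACE.
\end{theorem}

Here a process may read arbitrarily stale versions forever. We keep all the transactions and change the sources of their reads. Under an oblivious model, the valid choices of sources for one transaction are closed under pointwise maximum, so there is a greatest one. Among transactions that read the same values, the greatest choices increase with time. Moreover, the part of a greatest choice that lies before a cut depends only on the set of variables it serves. The proof arranges for these properties to hold while the edges of a witness stay in place.

\begin{lemma}\label{lem:greatest}
Let $W$ be oblivious and let $E$ be a $W$-consistent execution. By changing only $\src$, one can obtain a $W$-consistent execution of width at most $nm^2$. If $S$ is linear and $E$ is a violation, one can obtain in the same way a violation of width at most
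\[(2k+1)m+nm^2\big((k+1)m+1\big)^N.\]
\end{lemma}

\noindent\textsc{Proof} of Theorem~\ref{thm:oblivious}.
The number $N$ depends only on $S$, so both bounds in Lemma~\ref{lem:greatest} are polynomial. Apply Lemma~\ref{lem:scan} as in the proof of Theorem~\ref{thm:barrier}. \qed

\section{Robustness Between Partition-Tolerant Models}\label{sec:lower}

We now prove the lower bounds. The first lemma reduces safety of robust programs to robustness. Its construction starts a fixed violation once the target has been reached.

\begin{lemma}\label{lem:trigger}
Let $(W,S)$ be nontrivial. From a program $P$ with target states, one can build in polynomial time a program $P'$ with the following property. If $P$ is robust, then $P'$ is robust iff $P$ is safe under $W$. The construction adds a constant number of processes, variables and values.
\end{lemma}

A \emph{lossy channel system} is a finite automaton that sends letters to, and receives letters from, one FIFO channel. The channel is initially empty and may lose letters at any time. Reachability of a control state is HAck-complete~\cite{CS08,Schmitz16}.

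Given such a system with alphabet $\Gamma$, we build the \emph{ring program} of Figure~\ref{fig:examples}(b). Its values are $0$ and the \emph{messages} $(a,\beta)\in\Gamma\times\{0,1\}$. Process $p$ has output variable $x$ and input variable $y$. Process $q$ has output $y$ and input $x$. Each uses two kinds of transaction:
\begin{itemize}
\item $\mathit{send}(a)$ writes $(a,\beta)$ to the output, for a nondeterministically chosen $\beta$;
\item $\mathit{recv}(a)$ reads $(a,\beta)$ from the input, where $\beta$ is a bit of the control state that starts at $0$ and flips after each $\mathit{recv}$.
\end{itemize}
Process $p$ follows the control graph of the channel system. Its targets are the copies of the given control state. Process $q$ repeatedly chooses a letter $a$ and executes $\mathit{recv}(a)$ followed by $\mathit{send}(a)$.

We also need a variant that enforces the order of reads itself. For $u\in\{\po,\ww\}^*$ and $v\in\Delta^+$, the \emph{$(u,v)$-padded} ring gives each process a private variable and makes three changes:
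\begin{itemize}
\item each $\mathit{send}$ is preceded by $|u|$ transactions that write $0$ to the output;
\item each $\mathit{recv}$ also reads $0$ from, and writes $0$ to, the private variable;
\item each $\mathit{recv}$ is followed by $|v|-1$ transactions that do only this private read and write.
\end{itemize}

An execution of either program is \emph{ordered} if, in each process, the input sources of successive $\mathit{recv}$ transactions are nondecreasing, and every private read takes the latest earlier write. This property depends only on the trace.

\begin{lemma}\label{lem:channel}
The channel system reaches the given state iff the ring program, padded or not, has an ordered execution that reaches a target.
\end{lemma}

\begin{lemma}\label{lem:greedy}
If $M$ contains no barrier, then every ordered trace of the unpadded ring is $M$-consistent.
\end{lemma}

\begin{lemma}\label{lem:padded}
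If $u\,\rf\,v\in W$, then every $W$-consistent trace of the $(u,v)$-padded ring is ordered. Every ordered trace of this program is consistent in every $\ar$-free model.
\end{lemma}

\noindent\textsc{Proof} of Theorems~\ref{thm:rob} and~\ref{thm:safe}.
The upper bounds in (a) follow from Lemma~\ref{lem:barrier} and Theorems~\ref{thm:barrier} and~\ref{thm:oblivious}. For PSPACE-hardness, consider programs with one process. Every model contains $\po$, so their consistent executions are exactly those in which each read takes the latest earlier write. These programs are therefore robust for every pair. With one variable per tape cell, and the head position in the control state, they simulate linear bounded automata. This gives PSPACE-hardness of safety, and Lemma~\ref{lem:trigger} transfers it to robustness.

For Theorem~\ref{thm:rob}(b), use the unpadded ring. Its $W$-consistent traces are ordered, because $W$ has monotonic reads. By Lemmas~\ref{lem:barrier} and~\ref{lem:greedy}, its ordered traces are consistent in both $W$ and $S$.

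For Theorem~\ref{thm:rob}(c), take a word of $W$ with a non-final $\rf$. Splitting it at its first $\rf$ gives $u\,\rf\,v$ with $u\in\{\po,\ww\}^*$ and $v\in\Delta^+$. Lemma~\ref{lem:padded} gives the same two facts for the $(u,v)$-padded ring.

In both cases the ring is robust, and its $W$-consistent traces are exactly its ordered traces. By Lemma~\ref{lem:channel}, it is safe under $W$ iff the channel system does not reach the given state. Lemma~\ref{lem:trigger} completes the reduction to $\Rob(W,S)$.

The argument before this last step uses neither linearity nor nontriviality. Taking $W=S=M$ therefore proves Theorem~\ref{thm:safe}(b) and~(c). \qed

\medskip
Reachability under SER is PSPACE-complete, so we obtain the following unconditional statement.

\begin{corollary}
Let $(W,S)$ be a nontrivial pair of linear models, where $W$ has monotonic reads. Then $\Rob(W,S)$ reduces in polynomial time to reachability of finite-state programs under SER iff $W$ or $S$ is not partition tolerant. Otherwise there is not even a primitive recursive reduction.
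\end{corollary}

The standard models increase strictly in strength from RC to RA to CC, then to the incomparable PC and PSI, then to SI and SER (see~\cite{CBG15} for the last six). This gives 22 nontrivial ordered pairs. PC, SI and SER contain barriers. RC and RA are oblivious. CC and PSI contain no barrier and have monotonic reads.

\begin{corollary}
The problem $\Rob(\mathrm{CC},\mathrm{PSI})$ is HAck-hard. The other 21 nontrivial ordered pairs among RC, RA, CC, PSI, PC, SI and SER are PSPACE-complete.
\end{corollary}

In particular, the hard problem drops to PSPACE if its weak model is weakened to RA, or if its strong model is strengthened to SI.

\begin{remark}
The HAck lower bounds use a fixed number of processes and variables, but a growing set of values. With a fixed set of values, the problems are still not primitive recursive. Indeed, control-state reachability for lossy counter machines is Ackermann-hard~\cite{Schnoebelen10}. A channel over three letters stores $d$ counters as $1^{n_1}\#\cdots\#1^{n_d}\$$. Each step receives this word and sends the updated copy letter by letter. The step blocks unless it receives exactly $d-1$ symbols $\#$ before the $\$$, and it sends the new $\$$ only after receiving the old one. Hence only losses of $1$ go unnoticed.
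\end{remark}

\section{Related Work}

Robustness relative to SER was reduced to reachability for SI in~\cite{BBE19a} and for CC in~\cite{BBE19b}. The closest work is~\cite{BBE21}, which treats the pairs formed from CC, PC and SI. Its PSPACE upper bounds are instances of Theorem~\ref{thm:barrier} and Remark~\ref{rem:code}. That paper also gives program instrumentations that apply to unbounded data and to unboundedly many processes, which we do not treat. The device of launching an anomaly at a target state, used in Lemma~\ref{lem:trigger}, appears in its lower bounds. Ponce de Le\'on et al.~\cite{PFHM17} compare two axiomatic memory models on bounded programs.

For shared memory, robustness relative to sequential consistency was first studied one model at a time, for example in~\cite{BDM13,LM19}, using minimal violations. Conrado and Pavlogiannis~\cite{CP26} give a general approach through treewidth. Conrado et al.~\cite{CSAP26} prove a PSPACE bound for all prefix-closed models definable in Kleene algebra with tests. Their automaton construction can compare two arbitrary models once a pathwidth bound is given, and Lemma~\ref{lem:scan} is a transactional variant of that step. Their bound comes from the fact that all sequentially consistent executions have small pathwidth. Sections~\ref{sec:barrier} and~\ref{sec:oblivious} find violations of small width even when neither model has this property.

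The encoding of a lossy channel by two processes is due to Atig et al.~\cite{ABBM10}, for TSO. It has been adapted to release/acquire~\cite{AAAK19} and to causally consistent shared memory~\cite{LB20}, so the hardness of safety under CC itself is essentially known. What is new here is that the encoding works, with the same traces, in every model with monotonic reads that has no barrier, while a single barrier brings the complexity down to PSPACE. Lahav and Boker~\cite{LB20} also prove decidability for their model. Reachability under release/acquire is undecidable~\cite{AAAK19,CP27}. That model allows cycles in $\po\cup\rf\cup\ww$ and lies outside our family.

Defining models by visibility and arbitration follows~\cite{CBG15,BE19}. Our regular languages are a variant of the visibility formulas of Attiya, Enea and Rom\'an-Calvo~\cite{AER25}, who characterize the models that have available implementations. Our notion of partition tolerance concerns only processes that write disjoint variables, so it also holds for PSI. Lemma~\ref{lem:cycles} is in the style of the acyclicity characterizations of Cerone, Gotsman and Yang~\cite{CGY17}. Closure under pointwise maximum is a classical tool in constraint satisfaction~\cite{JC95}, and a similar maximum of writes is used in~\cite{LB20}.

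\appendix

\section{Proofs for Section~\ref{sec:models}}

\begin{proof}[of Lemma~\ref{lem:match}]
Write $w=u\,\ar\,v$ with $u\in\{\po,\ww\}^*$. Both $|u|$ and $|v|$ are less than $c$. Consecutive $a_i$ are related by each of $\po$, $\ww$ and $\ar$, and so are consecutive $b_i$. Follow $u$ along $a_1,\dots,a_{|u|+1}$. If $v$ is empty, take an $\ar$ edge to $t$. Otherwise take an $\ar$ edge to $b_1$ and follow $v$ along $b_1,\dots,b_{|v|},t$. The last edge exists because $v$ ends in $\po$ or $\ar$. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:barrier}]
Suppose that $M$ contains a barrier of length $c$, and take any execution with trace $\SB_{2c}$. Name the processes $p$ and $q$ so that the $c$-th write of $p$ precedes the $c$-th write of $q$. Apply Lemma~\ref{lem:match} to the first $c$ writes of $p$, the last $c$ writes of $q$, and the read $t$ of $q$. The first write of $p$ is then visible to $t$, although $t$ reads from $t_0$. So $\SB_{2c}$ is not $M$-consistent.

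Suppose that $M$ contains no barrier, and take any execution with trace $\SB_j$. If $(t,t')\in\rw$, then $t$ is the read of one process and $t'$ is a write of the other. Consider a path from $t'$ to $t$ with label in $M$. It has no $\rf$ edge, since all such edges start at $t_0$. It has an $\ar$ edge, since it changes process. It does not end in $\ww$, since $t$ writes nothing. Its label is therefore a barrier, a contradiction. \qed
\end{proof}

\section{Proofs for Section~\ref{sec:barrier}}

\begin{proof}[of Lemma~\ref{lem:cycles}]
Splitting an automaton for $M$ at its $\ar$ transitions gives a finite union
\[M=M_0\cup\bigcup_i U_i\,\ar\,V_i,\]
where $M_0,U_i,V_i\subseteq\Delta^*$ are regular. In a trace, let $F$ relate $b$ to $a$ if some path from $b$ to $a$ is labelled in $\bigcup_i V_i\,\rw\,U_i$. An execution with this trace is $M$-consistent iff both of the following hold:
\begin{enumerate}
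\item[(i)] no closed walk is labelled in $M_0\,\rw$;
\item[(ii)] no pair $(b,a)\in F$ satisfies $a\le b$.
\end{enumerate}
Condition (i) depends only on the trace. Condition (ii) says that the strict order of the execution extends $F$. No edge labelled in $\Delta\cup\{\rw\}$ enters $t_0$. Hence some execution with this trace satisfies (ii) iff $R=\po\cup\rf\cup\ww\cup F$ is acyclic. We can therefore take
\[K_M=M_0\,\rw\ \cup\ \Big(\Delta\cup\bigcup_i V_i\,\rw\,U_i\Big)^+.\]

A walk that violates (i) has one $\rw$ edge. If $R$ has a cycle, choose one with the fewest $F$ edges. Suppose that two of them, $(b,a)$ and $(b',a')$, start in the same process, with $b=b'$ or $(b,b')\in\po$. Consider the part of the cycle from $b$ to $b'$ that begins with $(b,a)$. Replacing it by at most one $\po$ edge gives a cycle with fewer $F$ edges, a contradiction. So the cycle has at most $k$ edges from $F$. Each of them expands into a path with exactly one $\rw$ edge. \qed
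\end{proof}

\begin{proof}[of Lemma~\ref{lem:witness}]
Suppose that a witness visits a transaction twice in the same automaton state. Removing the part between the two visits gives a shorter accepted closed walk with no more $\rw$ edges. This contradicts minimality and proves the first claim.

Fix a segment and a read-only block $Z$. The only edges labelled in $\Delta$ that leave a transaction of $Z$ are $\po$ edges. If such an edge leaves $Z$, its target is later than all of $Z$, and the segment cannot return. So the visits of the segment to $Z$ form a single $\po$ path $z_1,\dots,z_h$.

If $h\ge N+2$, there are $i<j\le N+1$ such that $z_i$ and $z_j$ are visited in the same state. Since $\po$ is transitive, the walk can go directly from $z_i$ to $z_{j+1}$, and the run stays accepting. This again contradicts minimality. So $h\le N+1$, and there are at most $k+1$ segments. \qed
\end{proof}

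\begin{proof}[of Lemma~\ref{lem:short}]
Fix a witness in a shortest violation. Suppose that a read-only block contains $n$ consecutive transactions outside the witness. Their process repeats a control state along them. Delete the transactions between the two occurrences. Nobody reads from these transactions, so the result is an execution of $P$. By (F1), it is $W$-consistent and still contains the witness walk. By Lemma~\ref{lem:cycles} it is a shorter violation, a contradiction.

Thus a block with $h$ transactions of the witness has length at most $h+(h+1)(n-1)<n(h+1)$. Lemma~\ref{lem:witness} gives the stated bound. For safety, apply the same deletion without a witness. It preserves the final state of every process. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:width}]
Fix a cut $i$. Call a version $(s,x)$ with $s\le t_i$ \emph{old} if at least $kc$ writers of $x$ lie in the interval $(s,t_i]$. At most $kmc$ of the versions with $s\le t_i$ are not old.

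Suppose that $t>t_i$ reads an old version $(s,x)$. Some process has $c$ writers $a_1<\dots<a_c$ of $x$ in $(s,t_i]$, and $(t,a_1)\in\rw$. Suppose also that the process of $t$ has at least $mc$ writing transactions strictly between $t_i$ and $t$. Then $c$ of them write a common variable. Lemma~\ref{lem:match} makes $a_1$ visible to $t$, which contradicts consistency.

So there are fewer than $mc$ such writing transactions. It follows that $t$ is among the first $mc(L+1)$ transactions of its process after $t_i$. Over all processes there are at most $kmc(L+1)$ such transactions, and each reads at most $m$ versions. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:scan}]
The algorithm guesses the execution from left to right. After step $i$ it stores the state of each process and a set $\Lambda_i$ of at most $b$ versions, with their values. The transaction $t_i$ must read from $\Lambda_{i-1}$. The set $\Lambda_i$ is chosen among $\Lambda_{i-1}$ and the versions written by $t_i$, where $\Lambda_{-1}=\emptyset$. This generates exactly the executions of width at most $b$. It remains to detect closed walks.

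\emph{An auxiliary graph.} A \emph{class} is a process, a variable, or the symbol $*$. A transaction is a member of its process, of each variable that it writes, and of $*$. Step $i$ creates the node $t_i$, a node $\langle C,i\rangle$ for each class $C$, and a node $\langle s,x,i\rangle$ for each $(s,x)\in\Lambda_i$. For $i>0$ it adds the following silent edges:
\begin{itemize}
\item from $\langle C,i-1\rangle$ to $\langle C,i\rangle$, and also to $t_i$ if $t_i$ is a member of $C$;
\item for $s<t_i$, from $\langle s,x,i\rangle$ to $\langle s,x,i-1\rangle$, and also to $t_i$ if $t_i$ writes $x$.
\end{itemize}
The transactions silently reachable from $\langle C,i\rangle$ are the members of $C$ after $t_i$. Those silently reachable from $\langle s,x,i\rangle$ are the writers of $x$ in $(s,t_i]$. Step $i$ also adds the following labelled edges:
\begin{itemize}
\item $\po$ from $t_i$ to $\langle p,i\rangle$, if $t_i$ belongs to process $p$;
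\item $\ww$ from $t_i$ to $\langle x,i\rangle$, for each $x$ that $t_i$ writes;
\item $\ar$ from $t_i$ to itself and to $\langle *,i\rangle$;
\item for each $x$ that $t_i$ reads, with $s=\src(t_i,x)$: $\rf$ from $s$ to $t_i$, and $\rw$ from $t_i$ to both $\langle s,x,i-1\rangle$ and $\langle x,i\rangle$.
\end{itemize}
Edges that leave transactions are labelled, and all other edges are silent. A pair $(t,t')$ belongs to one of the five relations iff an edge with that label, followed by silent edges, leads from $t$ to $t'$. So walks between transactions have the same labels in this graph as in the execution.

The \emph{ports} of step $i$ are the nodes $\langle C,i\rangle$, together with $s$ and $\langle s,x,i\rangle$ for $(s,x)\in\Lambda_i$. There are $O(k+m+b)$ of them. Every endpoint of an edge added at step $i+1$, and every port of that step, is either a port of step $i$ or a new node.

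\emph{Summaries.} Form the product of this graph with an automaton for $K$. For each transaction $t$, add a \emph{closing edge} from $(t,f)$ to $(t,r)$ for every final state $f$ and initial state $r$. The execution has a closed walk labelled in $K$ iff the product has a closed walk that takes a closing edge exactly once.

The algorithm stores one bit saying whether such a walk exists so far. For every two product nodes over ports, and each $e\in\{0,1\}$, it also stores whether some walk from the first to the second takes closing edges exactly $e$ times.

After the next step, a walk between old ports or new nodes splits into new edges and old walks between ports. So does any closed walk that uses a new edge, after rotation. The stored data can therefore be updated by a reachability computation on a graph of polynomial size. Ports are renamed at each step, so no position numbers are stored. The same is done for $K'$. The algorithm uses nondeterministic polynomial space, and Savitch's theorem concludes the proof. \qed
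\end{proof}

\section{Proofs for Section~\ref{sec:oblivious}}

\begin{proof}[of Lemma~\ref{lem:greatest}]
Let $\Vis_0(t)$ be the set of $t'<t$ that have a path to $t$ labelled by a word of $W$ without $\rf$. Let $\Vis(s)$ be the set of transactions that have a path to $s$ labelled by some $u$, possibly empty, with $u\,\rf\in W$. Since $W$ is oblivious, these sets do not depend on $\src$. Every member of $\Vis(s)$ is at most $s$.

Let $t$ have read map $\rho$. A \emph{choice} for $t$ is a map $\sigma$ that sends each $x\in\mathrm{dom}\,\rho$ to a transaction before $t$ that writes $\rho(x)$ to $x$. It is \emph{admissible} if, for all $x,y\in\mathrm{dom}\,\rho$:
\begin{description}
\item[(C1)] every writer of $x$ in $\Vis_0(t)$ is at most $\sigma(x)$;
\item[(C2)] every writer of $x$ in $\Vis(\sigma(y))$ is at most $\sigma(x)$.
\end{description}
An assignment of sources is $W$-consistent iff it gives each transaction an admissible choice. So the choices can be changed independently of each other.

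Let $t\le t'$ have the same read map, and let $\sigma$ and $\sigma'$ be admissible for $t$ and $t'$ respectively. Then their pointwise maximum $\mu$ is admissible for $t'$. Indeed, $\mu$ is a choice for $t'$, and (C1) holds because $\mu\ge\sigma'$. For (C2), $\mu(y)$ equals $\sigma(y)$ or $\sigma'(y)$. The writers of $x$ in $\Vis(\mu(y))$ are accordingly at most $\sigma(x)$ or $\sigma'(x)$, and hence at most $\mu(x)$.

\emph{Keeping the witness.} Suppose that $E$ is a violation, and fix a witness. Call a transaction \emph{frozen} if an $\rw$ edge of the witness starts there. There are at most $k$ frozen transactions, and we keep their sources.

Let $t$ be any other transaction. Whenever segment $j$ enters $t$ by a $\rf$ edge $(s,t)$, select a variable $y$ with $\src(t,y)=s$. Call $(j,y)$ a \emph{pin} of $t$. A choice $\sigma$ respects this pin if $\sigma(y)=s$. The \emph{profile} of $t$ consists of its read map and its set of pins. By Lemma~\ref{lem:witness}, $t$ has at most $N$ pins. So there are at most $n((k+1)m+1)^N$ profiles.

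The admissible choices for $t$ that respect its pins form a finite set, which contains the original choice and is closed under maximum. Give $t$ the greatest one, $\sigma_t$. The resulting execution is $W$-consistent and contains every edge of the witness, so it is a violation.

\emph{Claim 1. If $t<t'$ have the same profile, then $\sigma_t\le\sigma_{t'}$.}

For each pin $(j,y)$, segment $j$ visits $t$ and later takes the edge from $\sigma_{t'}(y)$ to $t'$. Segments are increasing, so $\sigma_t(y)<t\le\sigma_{t'}(y)$. The maximum of $\sigma_t$ and $\sigma_{t'}$ therefore respects the pins of $t'$. It is also admissible for $t'$, so it equals $\sigma_{t'}$. This proves Claim~1.

Fix a cut $i$. Call $t>t_i$ \emph{exceptional} if it is frozen, or if the witness has a $\rf$ edge $(s,t)$ with $s\le t_i$. Each segment crosses the cut at most once, so at most $2k+1$ transactions are exceptional. For every other $t>t_i$, put $A_t=\{x:\sigma_t(x)\le t_i\}$. This set contains no pinned variable.

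\emph{Claim 2. Let $t_i<t<t'$ be non-exceptional, with the same profile and with $A_t=A_{t'}=A$. Then $\sigma_t$ and $\sigma_{t'}$ agree on $A$.}

Let $\sigma$ equal $\sigma_{t'}$ on $A$ and $\sigma_t$ elsewhere. Its values on $A$ are at most $t_i$, so it is a choice for $t$. It respects the pins of $t$. By Claim~1 we have $\sigma\ge\sigma_t$, which gives (C1). For (C2) there are three cases.
\begin{itemize}
\item If $y\notin A$, it follows from (C2) for $\sigma_t$ and from $\sigma\ge\sigma_t$.
\item If $x,y\in A$, it is (C2) for $\sigma_{t'}$.
\item If $y\in A$ and $x\notin A$, every member of $\Vis(\sigma(y))$ is at most $t_i$, and $t_i<\sigma(x)$.
\end{itemize}
So $\sigma$ is admissible, and $\sigma=\sigma_t$ by maximality. This proves Claim~2.

By Claim~1, the sets $A_t$ within one profile form a decreasing chain. At most $m$ of them are distinct and nonempty. By Claim~2, each profile therefore contributes at most $m^2$ live versions at the cut. The exceptional transactions contribute at most $(2k+1)m$. This gives the second bound.

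For the first bound, run the same argument with no witness. There are then no pins, no exceptional transactions, and at most $n$ profiles. \qed
\end{proof}

\section{Proofs for Section~\ref{sec:lower}}

\begin{proof}[of Lemma~\ref{lem:trigger}]
Fix a program $P_0$ with a violation $E_0$, and rename its processes and variables apart from those of $P$. Let $P'$ consist of $P$ and $P_0$, with a fresh flag variable. From each target state, add a transition that writes $1$ to the flag and leads to a state with no successors. Give each process of $P_0$ a new first transition that reads $1$ from the flag.

Suppose that $P$ is robust and is safe under $W$. No $W$-consistent execution of $P'$ writes $1$ to the flag, since the prefix before that write would be a $W$-consistent execution of $P$ that reaches a target. So all $W$-consistent executions of $P'$ are executions of $P$, and $P'$ is robust.

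Suppose that a $W$-consistent execution $E$ of $P$ reaches a target. Concatenate $E$, the flag write, the flag reads and $E_0$, using one initial transaction. Consider $(t,t')\in\rw$ with $t'<t$. The two programs have disjoint variables, and the flag reads take the last flag write. So $t$ and $t'$ lie both in $E$ or both in $E_0$. By (F2), a visibility path from $t'$ to $t$ would lie in the same part, which is impossible. The concatenation is therefore $W$-consistent.

If its trace were $S$-consistent, then by (F1) so would be the trace of $E_0$. Hence $P'$ is not robust. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:channel}]
Take a run of the channel system, and let $p$ perform the same operations. Among the letters that are eventually received, let $p$ send the $j$-th with bit $(j-1)\bmod 2$. Let $q$ read this message at once and forward it with the same bit, and let $q$ ignore all other messages. The channel is FIFO, so the $j$-th $\mathit{recv}$ of $p$ can read from the $j$-th $\mathit{send}$ of $q$. Let private reads take the latest write. The resulting execution is ordered.

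Conversely, take an ordered execution. Successive $\mathit{recv}$ transactions of a process read different bits, so their input sources strictly increase. These sources are $\mathit{send}$ transactions, since $0$ is not a message. Map each $\mathit{recv}$ of $p$ to its source in $q$, then to the preceding $\mathit{recv}$ of $q$, and then to the source of that transaction in $p$.

This map is strictly increasing and preserves the letter. It takes each $\mathit{recv}$ of $p$ to an earlier $\mathit{send}$ of $p$. Let the channel lose, immediately after sending, every letter outside its image. The operations of $p$ then form a run of the channel system. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:greedy}]
Order the trace as follows. Begin with $t_0$. Append the next transaction of the current process as long as there is one and its source, if any, has already been placed. Otherwise switch to the other process.

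This places every transaction. Indeed, in any execution with the given trace, the earliest unplaced transaction is ready to be appended. The resulting order extends $\po$ and $\rf$. It also extends $\ww$, because each variable is written by only one process.

Suppose that $(t,t')\in\rw$ and that, in this order, a path from $t'$ to $t$ has label $w\in M$. The argument is symmetric in the two processes, so assume that $t$ belongs to $p$ and reads $y$. Then $t'$ belongs to $q$ and $\src(t,y)<t'$. Since the trace is ordered,
\begin{equation}\label{eq:early}
\text{every reading transaction $d\le t$ of $p$ satisfies $\src(d,y)<t'$.}
\end{equation}

Suppose that the path contains a $\rf$ edge $(c,d)$. By (F2), $t'\le c<d\le t$. By~\eqref{eq:early}, $d$ does not belong to $p$. So $c$ belongs to $p$, $d$ belongs to $q$, and $t'<c<d<t$. The schedule switched away from $p$ at some moment after placing $c$ and before placing $d$. At that moment $t$ was still unplaced. The next transaction $e\le t$ of $p$ must therefore have had an unplaced source. That source comes after $t'$, which contradicts~\eqref{eq:early}.

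So $w$ contains no $\rf$. It contains $\ar$, since the path changes process. It does not end in $\ww$, since $t$ writes nothing. Thus $w$ is a barrier, a contradiction. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:padded}]
Take a $W$-consistent execution. Since $\po\in W$, each private read takes the latest earlier write. Successive transactions of a process that access its private variable are therefore related by all of $\po$, $\rf$ and $\ww$. Let $r<r'$ be successive $\mathit{recv}$ transactions of one process. They are exactly $|v|$ such steps apart, so a path labelled $v$ leads from $r$ to $r'$.

Let $s$ be the input source of $r$. Let $s^-$ be the first of the $|u|$ padding writes before $s$, or $s$ itself if $u$ is empty. A path labelled $u$ leads from $s^-$ to $s$. Hence $s^-$ is visible to $r'$ through $u\,\rf\,v$, and the input source of $r'$ is at least $s^-$. This source writes a message, so it is at least $s$. Thus the execution is ordered.

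For the second claim, take an ordered execution. Suppose that $(t,t')\in\rw$ and that a path labelled in $\Delta^+$ leads from $t'$ to $t$. Then $t'<t$. Private reads take the latest write, so the $\rw$ edge concerns an input variable. By symmetry, assume that $t$ belongs to $p$, that $t'$ belongs to $q$, and that $\src(t,y)<t'$.

The only edges labelled in $\Delta$ from $q$ to $p$ are $\rf$ edges on $y$. So the path contains such an edge $(c,d)$, with $t'\le c$ and $d\le t$. Then $\src(d,y)=c>\src(t,y)$, which contradicts the assumption that the execution is ordered. \qed
\end{proof}

\end{document}
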